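\documentclass{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\credal}{{\mathcal{P}}}
\newcommand{\expe}{{\mathbb{E}}}
\newcommand{\uexpe}{{\overline{\expe}}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Exact and approximate computation of the maximin budgeted decision rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When uncertainty is described by a set of probabilities, a decision maker may ask for a shortlist of at most $k$ out of $n$ options. The maximin regret rule of Nakharutai, Destercke and Troffaes supplies one, but leads to an NP-complete problem, which they solve by inspecting all subsets of size $k$. We determine how much of this cost can be avoided. For every credal set, a deterministic algorithm comes within a factor two of the optimal regret in time $2^{O(k)}$ times a fixed polynomial. With three states of nature, the exact optimum can be found in time $n^{O(\sqrt{k})}$. We also prove lower bounds under standard hypotheses on satisfiability. The factor two cannot be improved in comparable time, even with four states, and no constant factor can be achieved in time $2^{k^{1-\varepsilon}}$ times a polynomial. The exponent $\sqrt{k}$ is optimal for three states, and from four states onwards exhaustive search is essentially optimal.
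\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Suppose that a subject must choose among $n$ acts whose rewards depend on an unknown state of nature, and that their knowledge of this state is described by a convex set of probabilities, or credal set. Criteria such as maximality \cite{Troffaes} may then leave more acts than the subject can examine. Nakharutai, Destercke and Troffaes \cite{NDT} therefore proposed rules that keep at most $k$ acts, chosen so that the regret of discarding the others is small. Their maximin rule is the one that agrees best with maximality in their experiments.

The obstacle to using this rule is computational. Its authors show that the underlying covering problem is NP-complete \cite[Theorem~5]{NDT}, and their algorithm goes through all subsets of size $k$. Their theorem leaves three questions open. Must the budget appear in the exponent of $n$? Does it help to accept a larger regret? Does it help that the number of states is small? The last question arises because their proof works with an arbitrary directed graph, and does not ask which graphs come from a given state space.

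Partial answers follow from work on the asymmetric $k$-center problem, of which the maximin rule is an instance whenever the optimal regret is positive. In polynomial time, one can come within a factor $O(\log^*k)$ of the optimum \cite{PV,Archer}, but not within a constant factor unless $\mathrm{P}=\mathrm{NP}$ \cite{Chuzhoy}. For the vacuous credal set, the rule amounts to choosing $k$ points that approximate a Pareto set. That problem is polynomial for two objectives and NP-hard for three, where a factor $9$ is achievable \cite{KP,VY,DY}.

This paper answers the three questions, and so replaces NP-completeness by upper and lower bounds on the running time. These are collected in \cref{tab:summary}. The first main result is that a factor two takes time only $2^{O(k)}$ times a polynomial, for every credal set and without exceeding the budget. Both the factor and the time are essentially optimal. The second is that the exponent of exact computation is of order $\sqrt{k}$ for three states, and jumps to $k$ for four.

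\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}\hline
Ratio & States & Time achieved & Time excluded & Theorems\\ \hline
exact & $3$ & $n^{O(\sqrt k)}$ & $f(k)N^{o(\sqrt k)}$ & \ref{thm:three}, \ref{thm:threelower}\\
exact & $\ge4$ & $n^k$ \cite{NDT} & $N^{k-\varepsilon}$ & \ref{thm:four}\\
below $2$ & $4$ & $n^k$ \cite{NDT} & $f(k)N^{o(\sqrt k)}$ & \ref{thm:gap}\\
below $2$ & $\ge5$ & $n^k$ \cite{NDT} & $N^{k-1-\varepsilon}$ & \ref{thm:gap}\\
$2$ & unrestricted & $2^{O(k)}$ & $2^{k^{1-\varepsilon}}N^{O(1)}$ & \ref{thm:two}, \ref{thm:time}\\
$\log^*(1/\delta)+O(1)$ & unrestricted & $2^{\delta k}$ & $2^{k^{1-\varepsilon}}N^{O(1)}$ & \ref{thm:tradeoff}, \ref{thm:time}\\ \hline
\end{tabular}
\vspace{0.5em}
\caption{Cost of the maximin rule on inputs of length $N$. Achieved times omit a factor $N^{O(1)}$. Excluded times rest on the hypotheses stated in \cref{sec:prelim}.}\label{tab:summary}
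\end{table}

We proceed as follows. \Cref{sec:prelim} recalls the rule and fixes the model of computation. \Cref{sec:approx} gives the approximation algorithms and the lower bound on their running time. \Cref{sec:small} treats small state spaces and the optimality of the factor two. \Cref{sec:conclusion} relates the results to earlier work and lists what remains open.

\section{Preliminaries and definitions}\label{sec:prelim}

Let $\Omega$ be a finite set of states, and $A$ a set of $n$ acts, that is, of real functions on $\Omega$. A credal set $\credal$ is a non-empty closed convex set of probability mass functions on $\Omega$. It is \emph{vacuous} if it contains all of them. With $\uexpe(f)\coloneqq\max_{p\in\credal}\expe_p(f)$, the regret of keeping $a$ rather than $b$ is
\[
\rho(a,b)\coloneqq\uexpe(b-a).
\]
It need not be symmetric or non-negative, but $\rho(a,a)=0$ and
\begin{equation}\label{eq:triangle}
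\rho(a,c)\le\rho(a,b)+\rho(b,c).
\end{equation}
For a budget $1\le k<n$, the maximin criterion of \cite{NDT} is
\[
MmL(S,A)\coloneqq\max_{b\in A\setminus S}\min_{a\in S}\rho(a,b),
\qquad
MmL^+_k(A)\coloneqq\min_{\substack{\emptyset\ne S\subseteq A\\|S|\le k}}MmL(S,A),
\]
and $S^+_k(A)$ denotes any set attaining the minimum.

\begin{definition}
A set $S\subseteq A$ \emph{$\alpha$-covers} $U\subseteq A$ if for every $b\in U$ there is an $a\in S$ with $\rho(a,b)\le\alpha$. We write $U(S,\alpha)$ for the set of acts that $S$ does not $\alpha$-cover.
\end{definition}

For $\alpha\ge0$, we have $MmL(S,A)\le\alpha$ exactly when $S$ $\alpha$-covers $A$.

\begin{definition}
An algorithm has \emph{ratio} $c$ if it always returns a non-empty $S\subseteq A$ with $|S|\le k$ and $MmL(S,A)\le c\max\{MmL^+_k(A),0\}$.
\end{definition}

Acts are given as rational vectors, and $\credal$ as the convex hull of a list of rational mass functions. We write $N$ for the length of the input, and $[m]$ for $\{1,\dots,m\}$. The algorithms of \cref{sec:approx} read only the values of $\rho$, so they apply to any credal set whose upper expectations can be computed. The next lemma explains why ratios are only of interest for positive regret.

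\begin{lemma}\label{lem:negative}
In polynomial time, one can decide whether $MmL^+_k(A)\le0$ and, if so, find $S^+_k(A)$.
\end{lemma}
\begin{proof}
Fix $\alpha\le0$, and write $a\succeq b$ if $a=b$ or $\rho(a,b)\le\alpha$. This is a preorder by \cref{eq:triangle}, because $2\alpha\le\alpha$. We have $MmL(S,A)\le\alpha$ exactly when $S$ meets every maximal equivalence class, so a smallest such $S$ takes one act from each. It remains to try the at most $n^2$ non-positive values of $\rho$.
\end{proof}

Our algorithms may therefore assume that the optimum is positive. They may also assume that its value is known: we try every positive value of $\rho$, stop any run that exceeds its time bound, and keep the best set of size at most $k$.

It will be convenient to describe instances by a rational polytope $P\subseteq[-B,B]^d$ and affine functions on it, with $\rho(a,b)=\max_P(b-a)$. This is an instance with $d+1$ states. Indeed, put $p(\omega_i)=(x_i+B)/(2dB)$ for $i\le d$, and give the remaining mass to $\omega_{d+1}$. Then $P$ becomes a credal set, and each affine function of $x$ becomes the expectation of a unique act.

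Our lower bounds use two standard hypotheses \cite{IP,IPZ}. The \emph{exponential time hypothesis} (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. The \emph{strong} version (SETH) implies that for no $\varepsilon>0$ can CNF formulas with $m$ variables be decided in time $2^{(1-\varepsilon)m}$ times a polynomial in their length. In running times, $f$ denotes an arbitrary computable function.

\section{Approximating the maximin criterion}\label{sec:approx}

In the two algorithms of this section, we rescale utilities so that $MmL^+_k(A)=1$, and we fix an optimal set $Z$, unknown to the algorithm.

\subsection{Ratio two}

By \cref{eq:triangle}, any set that $1$-covers $Z$ also $2$-covers $A$. So we need only cover $k$ acts, although we do not know which.

\begin{example}
In \cite[Examples~1 and~3]{NDT}, the acts $a_1,\dots,a_5$ are $(6,3,1)$, $(2,7,4)$, $(5,1,8)$, $(5,4,3)$ and $(1,2,6)$, and $\credal$ is given by $p(\omega_3)\le\min\{p(\omega_1),0.3\}$. For $k=2$, the set $Z=\{a_1,a_2\}$ is optimal, with unscaled regret $1.4$. As $\rho(a_4,a_1)=1$, the set $\{a_2,a_4\}$ $1.4$-covers $Z$, so its regret is at most $2.8$. It is in fact $1.5$.
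\end{example}

We first compute a few sets, called batches, one of which covers most of any given collection of acts. The proof uses multiplicative weights \cite{AHK}.

\begin{lemma}\label{lem:batches}
Let $\kappa\ge0$ and $\lambda\ge1$ be integers, and suppose that $U\subseteq A$ can be $\alpha$-covered by at most $\kappa$ acts. In time $2^{O(\lambda)}N^{O(1)}$, one can compute $2^\lambda\lceil\log_2n\rceil$ batches of at most $(\lambda+2)\kappa$ acts each, such that for every $X\subseteq U$, some batch $\alpha$-covers all but at most $2^{-\lambda}|X|$ acts of $X$.
\end{lemma}
\begin{proof}
We may assume $U\ne\emptyset$, so that $\kappa\ge1$. Put $l=\lceil\log_2n\rceil$, and start with weight $1$ on each act of $U$.

To build a batch, repeatedly add an act that covers as much as possible of the weight not yet covered by this batch. Each step covers at least a fraction $1/\kappa$ of that weight. After $(\lambda+2)\kappa$ steps, the fraction of weight missed is thus at most $e^{-\lambda-2}\le2^{-\lambda}/7$. Multiply the weight of every missed act by $4$, and go on to the next batch.

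Each batch multiplies the total weight by at most $1+\frac372^{-\lambda}\le2^{2^{-\lambda}}$. After $2^\lambda l$ batches, the total is at most $n2^l\le4^l$. So every act of $U$ is missed by at most $l$ batches, and on average a batch misses at most $2^{-\lambda}|X|$ acts of $X$.
\end{proof}

\begin{lemma}\label{lem:list}
Suppose that $U\subseteq A$ can be $1$-covered by at most $\kappa$ acts. In time $2^{O(\kappa)}N^{O(1)}$, one can list sets of at most $\kappa$ acts such that every $X\subseteq U$ with $|X|\le\kappa$ is $1$-covered by a listed set.
\end{lemma}
\begin{proof}
The case $\kappa=0$ is trivial. Otherwise, \cref{lem:batches} with $\lambda=1$ gives $L=2\lceil\log_2n\rceil$ batches of size at most $3\kappa$. Put $J=\lfloor\log_2\kappa\rfloor+1$. List every union $Y_0\cup\dots\cup Y_{J-1}$ of size at most $\kappa$ in which each $Y_j$ is a subset of a batch and $|Y_j|\le2^{-j}\kappa$.

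Given $X$, put $X_0=X$. Having defined $X_j$, take a batch that misses at most half of it, and let $X_{j+1}$ be the missed part. Then $|X_j|\le2^{-j}\kappa$, so $X_J=\emptyset$. Form $Y_j$ by choosing from this batch one covering act for each member of $X_j\setminus X_{j+1}$. The union of the $Y_j$ covers $X$ and has at most $|X|$ members, so it is listed.

Using $\sum_{i\le d}\binom mi\le(em/d)^d$ for $0<d\le m$, the number of unions examined is at most
\[
L^J\prod_{j\ge0}(3e2^j)^{2^{-j}\kappa}=L^J2^{O(\kappa)}.
\]
Finally, $L^J\le2^{J^2+(\log_2L)^2}\le2^{O(\kappa)}n$.
\end{proof}

\begin{theorem}\label{thm:two}
There is a deterministic algorithm with ratio $2$ and running time $2^{O(k)}N^{O(1)}$.
\end{theorem}
\begin{proof}
Apply \cref{lem:list} with $U=A$ and $\kappa=k$, and return a listed set of least regret. Some listed set $1$-covers $Z$, and hence $2$-covers $A$.
\end{proof}

The output can be made to contain maximal acts only, by the exchange used in \cite[Theorem~6]{NDT}. If a returned act $a$ is not maximal, there is a maximal $a'$ with $\rho(a',a)<0$, and $a'$ covers whatever $a$ covers. The same applies to the next algorithm.

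\subsection{Larger ratios}

The base of the exponential falls very quickly towards one as the ratio grows. To show this, we first free some of the budget. The next lemma is a variant of the center-capturing argument of Panigrahy and Vishwanathan \cite{PV}.

\begin{lemma}\label{lem:capture}
In polynomial time, one can find $S_0\subseteq A$ such that, with $\kappa=k-|S_0|$, we have $|Z\cap U(S_0,64)|\le\kappa$, and $U(S_0,64)$ can be $64$-covered by at most $\kappa/16$ acts.
\end{lemma}
\begin{proof}
For each $b\in A$, fix $z(b)\in Z$ with $\rho(z(b),b)\le1$. Call $v\in A$ \emph{capturing} if $\rho(u,v)\le1$ implies $\rho(v,u)\le32$. Start with $S_0=\emptyset$, and as long as $U(S_0,33)$ contains a capturing act, add one to $S_0$.

For $v\in S_0$, we have $\rho(v,z(v))\le32$. These acts $z(v)$ are distinct, since $z(v)=z(v')$ with $v'$ added after $v$ would give $\rho(v,v')\le33$. So $Z'\coloneqq Z\cap U(S_0,32)$ has at most $\kappa$ members, which proves the first claim.

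If $z\in Z$ is not capturing, choose $u$ with $\rho(u,z)\le1$ and $\rho(z,u)>32$, and put $\phi(z)=z(u)$. By \cref{eq:triangle},
\begin{equation}\label{eq:phi}
\rho(\phi(z),z)\le2\quad\text{and}\quad\rho(z,\phi(z))>31.
\end{equation}
For $b\in U(S_0,64)$, define its \emph{chain} $z_0,\dots,z_{15}$ by $z_0=z(b)$ and $z_{i+1}=\phi(z_i)$. Inductively, $\rho(z_i,b)\le2i+1\le31$, so $z_i\in U(S_0,33)$. Thus $z_i$ lies in $Z'$ and is not capturing, and the chain is well defined. Its members are distinct: $z_i=z_j$ with $i<j$ would give $\rho(z_i,z_{i+1})\le2(j-i-1)\le28$, against \cref{eq:phi}.

Take a maximal family of disjoint chains. It has at most $\kappa/16$ members. The chain of any $b\in U(S_0,64)$ meets one of them, whose last act $z$ then satisfies $\rho(z,b)\le30+31$. So these last acts form the required cover.
\end{proof}

Put $\tau_0=1$ and $\tau_{t+1}=2^{\tau_t}$, and let $\log^*x$ be the least $t$ with $\tau_t\ge x$. As in Archer's algorithm \cite{Archer}, we spend the budget in geometrically decreasing portions. We keep track of the acts of $Z$ that remain uncovered, so that \cref{lem:list} can finish the job.

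\begin{theorem}\label{thm:tradeoff}
For every $0<\delta<1$, there is a deterministic algorithm with ratio $\log^*(1/\delta)+O(1)$ and running time $C_\delta2^{\delta k}N^{O(1)}$. Here $C_\delta$ depends only on $\delta$, and the other constants are absolute.
\end{theorem}
\begin{proof}
Take $S_0$ and $\kappa$ from \cref{lem:capture}, and fix $h\ge1$. Put $\lambda_t=\tau_t+t+3$. Then $\lambda_1=6$, and for $t\ge1$ the inequality $\tau_{t+1}+t+6\le4\tau_{t+1}$ gives
\begin{equation}\label{eq:lambda}
(\lambda_{t+1}+2)2^{-\lambda_t}\le2^{-t-1}.
\end{equation}
For $t=1,\dots,h$, we obtain $S_t$ by adding a batch to $S_{t-1}$, and we branch over all choices of batch. We show that on some branch
\begin{equation}\label{eq:invariant}
|S_t|\le k-2^{-t}\kappa\quad\text{and}\quad|Z\cap U(S_t,63+t)|\le2^{-\lambda_t}\kappa.
\end{equation}

For $t=1$, apply \cref{lem:batches} to $U(S_0,64)$ with $\alpha=64$ and $\lambda=6$. The batches have size at most $8\kappa/16$, and a batch that is good for $X=Z\cap U(S_0,64)$ gives \cref{eq:invariant}.

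Suppose that \cref{eq:invariant} holds for $t$. By \cref{eq:triangle}, the set $U_t\coloneqq U(S_t,64+t)$ is $1$-covered by $Z\cap U(S_t,63+t)$, hence by at most $\kappa_t\coloneqq\lfloor2^{-\lambda_t}\kappa\rfloor$ acts. Apply \cref{lem:batches} to $U_t$ with $\alpha=1$ and $\lambda=\lambda_{t+1}$. The batches have size at most $2^{-t-1}\kappa$ by \cref{eq:lambda}, and one that is good for $X=Z\cap U_t$ gives \cref{eq:invariant} for $t+1$.

Finally, apply \cref{lem:list} to $U_h$ and $\kappa_h$. As $|Z\cap U_h|\le\kappa_h$, some listed set $Y$ $1$-covers $Z\cap U_h$. Then $S_h\cup Y$ has at most $k$ members and $(64+h)$-covers $Z$, so it $(65+h)$-covers $A$.

For fixed $h$, there are $O((\log n)^h)=O(n)$ branches. Each costs $2^{O(k/\tau_{h+1})}N^{O(1)}$, up to a factor depending only on $h$. It suffices to take $h=\log^*(1/\delta)+O(1)$.
\end{proof}

\subsection{Optimality of the running time}

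We now show that no constant ratio allows a substantially smaller exponent. We follow the layered construction of Chuzhoy et al.\ \cite{Chuzhoy}, which we need to carry out with almost linear size.

A \emph{projection game} is a bipartite multigraph with a map $\pi_e\colon[q]\to[q]$ on each edge. A labelling $\sigma$ of the vertices satisfies $e=uv$, with $u$ on the left, if $\pi_e(\sigma(u))=\sigma(v)$. The \emph{value} is the largest fraction of edges that can be satisfied. A \emph{$\theta$-expander} is a regular multigraph whose random walk has all non-trivial eigenvalues in $[-\theta,\theta]$. We use three known facts.
\begin{enumerate}
\item[(F1)] For every $s>0$, there are $q$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to projection games with at most $m^{1+o(1)}$ edges. The value is $1$ if the formula is satisfiable, and at most $s$ otherwise \cite{MR}.
\item[(F2)] For every $\theta>0$, there is $D$ such that $D$-regular $\theta$-expanders on any number of vertices can be built in polynomial time (add loops to the graphs of \cite[Section~2]{Dinur} and take powers).
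\item[(F3)] A uniformly random walk with $t$ vertices in a $\theta$-expander stays inside a given set of density $\mu$ with probability at most $(\mu+\theta(1-\mu))^t$ \cite[Theorem~4.17]{Vadhan}.
\end{enumerate}
The next lemma combines them with the gadget of Lund and Yannakakis \cite{LY} and with amplification by walks as in \cite{AFWZ}. Hypergraphs may have repeated edges, and a \emph{hitting set} is a set of vertices that meets every edge.

\begin{lemma}\label{lem:hypergraph}
For every integer $b\ge2$, there are an integer $K\ge1$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to hypergraphs $(V,E)$ with non-empty edges, $|V|\le m^{1+o(1)}$ and $|E|=K|V|$, with the following properties. If the formula is satisfiable, there is a hitting set of size at most $|V|/b$. Otherwise, every set of more than $|V|/b$ vertices contains an edge.
\end{lemma}
\begin{proof}
Put $g=2b^2$, and apply (F1) with $s=1/(4g^2)$. By duplicating left labels and adding unused right labels, we may assume that $b$ divides $q$.

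We first make the degrees equal and bounded. Replace each vertex $u$ by one copy $(u,e)$ for each incident edge $e$, and place on these copies a $D$-regular $\theta$-expander with $\theta=s/\sqrt q$. For each old edge $e=uv$, impose $\pi_e$ between every neighbour of $(u,e)$ and every neighbour of $(v,e)$. The new game is $D^2$-regular, and has value $1$ if the old one has.

Given a labelling of the new game, let $\mu_u$ be the distribution of labels on the copies of $u$, and $\mu_{u,e}$ that on the neighbours of $(u,e)$. The eigenvalue bound, applied to the indicator of each label, shows that $\|\mu_{u,e}-\mu_u\|_2^2$ has mean at most $\theta^2$ over $e$. So $\|\mu_{u,e}-\mu_u\|_1$ has mean at most $s$. Labelling each old vertex $u$ independently according to $\mu_u$ therefore loses at most $2s$. If the formula is unsatisfiable, the new value is thus at most $3s<1/g^2$.

Next, form a hypergraph $H_0$ on the pairs $(u,\sigma)$, where $u$ is a vertex of the new game and $\sigma\in[q]$. For each edge $e=uv$ of the game and each $B\subseteq[q]$, it has the non-empty edge
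\[
\{(u,\sigma):\pi_e(\sigma)\in B\}\cup\{(v,\sigma):\sigma\notin B\}.
\]
A labelling that satisfies all edges gives a hitting set of density $1/q$. Conversely, consider a hitting set of density at most $g/q$, and let $C_u$ be its set of labels at $u$. Taking $B=C_v$ shows that $\pi_e(C_u)$ meets $C_v$. By regularity, $|C_u|+|C_v|$ has mean at most $2g$ over the edges. Random labels from these sets then satisfy, in expectation, a fraction of edges at least
\[
\expe\frac1{|C_u||C_v|}\ge\expe\frac4{(|C_u|+|C_v|)^2}\ge\frac1{g^2},
\]
by Jensen's inequality. So in the unsatisfiable case, every hitting set of $H_0$ has density above $g/q$.

Finally, place a $\frac12$-expander on the vertices of $H_0$, and let $V$ be the set of its walks with $t=q/b$ vertices. For each edge $\{x_1,\dots,x_r\}$ of $H_0$, put into $E$ every set $\{w_1,\dots,w_r\}$ in which the walk $w_i$ visits $x_i$. Then $|E|\le K|V|$ for a constant $K$, and repeating edges gives equality.

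In the satisfiable case, the walks that visit a hitting set of density $1/q$ form a hitting set of density at most $t/q=1/b$. In the unsatisfiable case, let $W\subseteq V$ contain no edge. The vertices visited by $W$ contain no edge of $H_0$, so they have density below $1-g/q$. By (F3), the density of $W$ is at most $(1-g/(2q))^t\le e^{-b}<1/b$.
\end{proof}

\begin{theorem}\label{thm:time}
Assume ETH. For all constants $c\ge1$ and $0<\varepsilon<1$, no algorithm with ratio $c$ runs in time $2^{k^{1-\varepsilon}}N^{O(1)}$, even for vacuous credal sets.
\end{theorem}
\begin{proof}
Fix an integer $h\ge c$ and a formula with $m$ clauses. Put $b_1=16$. For $t=1,\dots,h$, let $H_t$ and $K_t$ be given by \cref{lem:hypergraph} for $b_t$, and put $b_{t+1}=4K_tb_t$.

We build a directed graph with a root and layers $V_0,\dots,V_h$. Let $|V_0|$ be four times the largest number of vertices of any $H_t$, and put $k=|V_0|/2$. The root has an arc to each vertex of $V_0$. Given $V_{t-1}$, take disjoint copies of $H_t$ with $n_t$ vertices in total, where $|V_{t-1}|\le n_t\le2|V_{t-1}|$, and map these vertices onto $V_{t-1}$. Let $V_t$ consist of the $K_tn_t$ edges of the copies, and give each edge an incoming arc from the image of each of its vertices. The layers do not decrease in size, so the construction can continue. The graph has at most $m^{1+o(1)}$ vertices.

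Let $d(u,v)$ be the directed distance, truncated at $h+1$. Take the vertices as states, and the vacuous credal set. For each vertex $v$, define the act $a_v(\omega)=d(\omega,v)$. Then $\rho(a_u,a_v)=d(u,v)$, by the triangle inequality and the choice $\omega=u$.

Suppose that the formula is satisfiable. The root and the images of the hitting sets form a $1$-cover. As $|V_t|/b_{t+1}\le|V_{t-1}|/(2b_t)$, its size is at most
\[
1+\sum_{t=1}^h2|V_{t-1}|/b_t\le1+|V_0|/4\le k.
\]

Suppose that it is unsatisfiable, and let $S$ be any set of at most $k$ vertices. For each member of $S$ other than the root, choose a vertex of $V_0$ from which it can be reached. Call a vertex \emph{free} if it cannot be reached from a chosen one. We claim that at least a fraction $4/b_{t+1}$ of $V_t$ is free. This holds for $t=0$, since half of $V_0$ is free.

If the claim holds for $t-1$, then at least $2n_t/b_t$ vertices of the copies of $H_t$ have free images. They contain at least $n_t/b_t$ edges, because deleting one vertex from each such edge leaves at most $n_t/b_t$ vertices. These edges are free, and form a fraction at least $1/(K_tb_t)=4/b_{t+1}$ of $V_t$.

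So $V_h$ has a free vertex, and its distance from every member of $S$ is $h+1>c$. An algorithm as in the statement would thus decide satisfiability in time $2^{m^{1-\varepsilon+o(1)}}$.
\end{proof}

\section{Computing the maximin criterion for small state spaces}\label{sec:small}

\subsection{Three states}

With three states, the acts can be drawn in the plane, and an optimal set can be split along a cycle that has a short description. This strategy is due to Marx and Pilipczuk \cite{MP}, who work with undirected distances. As regret is not symmetric, we use a separator lemma that does not mention these distances. Its proof adapts the extremal argument of Alon, Seymour and Thomas \cite{AST}.

\begin{lemma}\label{lem:separator}
Let $G$ be a simple plane triangulation, and $F$ a spanning forest of $G$ with $j$ trees, each with one marked vertex. Put $q=\lceil\sqrt j\rceil+4$. Then some cycle of $G$ has at most $4q$ edges outside $F$, and at most $2j/3$ marked vertices strictly on each side.
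\end{lemma}
\begin{proof}
The \emph{cost} of a path or cycle is its number of edges outside $F$. Consider the cycles of cost at most $4q$ with at most $2j/3$ marked vertices strictly outside. The outer triangle is one. Choose such a cycle $C$ enclosing as few faces as possible, and suppose that more than $2j/3$ marked vertices lie strictly inside it. Let $D$ be the part of $G$ on and inside $C$, and let $c$ be the cost of $C$.

A path across the interior of $C$ splits it into two cycles. One of them has more than $j/3$ marked vertices on or inside it, so by minimality it costs more than $4q$. This has two consequences.

First, no path in $D$ between two vertices of $C$ is cheaper than both arcs of $C$ between them. Otherwise, one of its pieces between consecutive visits to $C$ would have the same property, and would split $C$ into two cycles of cost below $c$.

Second, $c\ge4q-1$. Indeed, $C$ does not bound a single inner face, so an inner triangle at an edge of $C$ provides a path of one or two edges across the interior. Both resulting cycles cost at most $c+2$.

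Let $d(x,y)$ be the least cost of a path from $x$ to $y$ in $D$. By these two facts, we can choose $x,x'\in C$ with $d(x,x')=2q-1$. For $1\le i<q$, the set $\{y:d(x,y)=i\}$ separates $x$ from $x'$ in $D$. Since $D$ is a triangulated disc, this set contains a path $Q_i$ joining the two arcs of $C$ between $x$ and $x'$. By the first fact, the ends $y,y'$ of $Q_i$ satisfy $d(y,y')=\min\{2i,c-2i\}=2i$.

The function $d(y,\cdot)$ takes all values $0,\dots,2i$ on $Q_i$ and is constant on components of $F\cap D$. So $Q_i$ meets at least $2i+1$ components. Different values of $i$ give different components, since $d(x,\cdot)$ is constant on them too. Counting also the component of $x$, we find at least $q^2$ components. But at most $4q$ components meet $C$, and the others are whole trees of $F$. Hence $q^2\le4q+j$, which contradicts the choice of $q$.
\end{proof}

\begin{theorem}\label{thm:three}
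If $\credal$ has dimension at most two, in particular if $|\Omega|\le3$, then $S^+_k(A)$ can be found in time $n^{O(\sqrt k)}N^{O(1)}$.
\end{theorem}
\begin{proof}
By \cref{lem:negative}, it suffices to find, for a given $\alpha>0$, an $\alpha$-cover of $A$ of size at most $k$ if there is one. Parametrise $\credal$ affinely by a polytope $P\subseteq\R^2$ containing the origin. The expectation of an act $a$ becomes $x\mapsto t_a+x\cdot v_a$. The function $\gamma(v)=\max_{x\in P}x\cdot v$ is non-negative and sublinear, and
\[
\rho(a,b)=\gamma(v_b-v_a)+t_b-t_a.
\]

Draw all segments between the points $v_a$, and make these points and all crossings into vertices. Enclose the drawing in a triangle, and complete it to a straight-line triangulation $G$. It has $O(n^4)$ vertices. Give an edge traversed from $x$ to $y$ the length $\gamma(y-x)$, and let $d$ be the resulting directed distance. By sublinearity, $d(v_a,v_b)=\gamma(v_b-v_a)$. With $g_a(x)=d(v_a,x)-t_a$, we obtain
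\begin{equation}\label{eq:owner}
\rho(a,b)=g_a(v_b)+t_b.
\end{equation}
Fix an order on $A$ and, for each act $a$, a tree $T_a$ of shortest paths from $v_a$.

Let $S$ be a smallest $\alpha$-cover of a non-empty set $U\subseteq A$, and suppose that $|S|\le j$. The \emph{owner} of a vertex $x$ is the first $a\in S$ that minimises $g_a(x)$. By \cref{eq:owner}, each $b\in U$ is covered by the owner of $v_b$. By minimality, every member of $S$ owns a vertex.

If $a$ owns $x$, then it owns each vertex $y$ on the path from $v_a$ to $x$ in $T_a$. Indeed, $g_a(x)=g_a(y)+d(y,x)$ and $g_{a'}(x)\le g_{a'}(y)+d(y,x)$, so an act $a'$ preferred to $a$ at $y$ would also be preferred at $x$. The vertices owned by $a$ thus span a subtree of $T_a$ containing $v_a$. These subtrees form a spanning forest of $G$, in which we mark the points $v_a$ for $a\in S$.

\Cref{lem:separator} gives a cycle $C$ made of at most $4\lceil\sqrt j\rceil+16$ paths of this forest, joined by single edges. Each path is determined by its owner and its two ends, so there are $n^{O(\sqrt j)}$ possible descriptions. Let $X\subseteq S$ be the set of owners of these paths. It covers every $b\in U$ with $v_b\in C$.

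Split the acts of $U$ not covered by $X$ into $U_1$ and $U_2$, according to the side of $C$ on which their points lie. Split $S\setminus X$ into $S_1$ and $S_2$ likewise. The subtree of an act of $S\setminus X$ avoids $C$, so it lies on one side. Therefore $S_i$ covers $U_i$, and $|S_i|\le2j/3$.

This gives a recursive procedure that, on input $(U,j)$, finds a smallest cover of $U$ provided one of size at most $j$ exists. If $U=\emptyset$, return $\emptyset$, and otherwise report failure if $j=0$. In the remaining case, try all descriptions of $C$ and $X$, solve both $(U_i,\lfloor2j/3\rfloor)$, and unite the answers with $X$. Return a smallest union that covers $U$ with at most $j$ acts, if there is one. For the description found above, the union is a cover of size at most $|X|+|S_1|+|S_2|=|S|$, so the procedure is correct. On input $(A,k)$, it makes $n^{O(\sqrt k)}$ calls, because $\sum_{i\ge0}\sqrt{(2/3)^ik}=O(\sqrt k)$.
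\end{proof}

To see that the exponent is optimal, we use \emph{grid tiling with inequalities}. Given non-empty sets $B_{ij}\subseteq[M]^2$ for $i,j\in[g]$, this problem asks for pairs $(x_{ij},y_{ij})\in B_{ij}$ with $x_{ij}\le x_{i+1,j}$ and $y_{ij}\le y_{i,j+1}$ whenever these are defined. Under ETH, it cannot be solved in time $f(g)M^{o(g)}$ \cite{MS}, \cite[Section~14.4]{Cygan}.

\begin{theorem}\label{thm:threelower}
Assume ETH. There is a fixed credal set on three states for which $MmL^+_k(A)\le1$ cannot be decided in time $f(k)N^{o(\sqrt k)}$.
\end{theorem}
\begin{proof}
Take $P=\{x\in\R^2:|x_1|+|x_2|\le1\}$, and write $(v,t)$ for the act $x\mapsto t+x\cdot v$. Then $\rho((v,t),(v',t'))=\|v'-v\|_\infty+t'-t$. Put $k=g^2$ and $\eta=1/(2M)$.

For each $(x,y)\in B_{ij}$, create a \emph{tile} of cell $(i,j)$ with $v=(4i-\eta x,4j-\eta y)$ and $t=1$. For each $s\in\{\frac32,\frac52,\dots,M-\frac12\}$, create \emph{links} with $t=0$ at $(4i+2-\eta s,4j)$ if $i<g$, and at $(4i,4j+2-\eta s)$ if $j<g$.

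A tile is $1$-covered precisely by the tiles of its own cell. So a $1$-cover of size at most $k$ consists of one tile per cell. A tile covers a link exactly when their distance is at most $2$. The link at $(4i+2-\eta s,4j)$ is therefore covered exactly when $x_{ij}\le s$ or $s\le x_{i+1,j}$. This holds for all $s$ if and only if $x_{ij}\le x_{i+1,j}$. The other links express $y_{ij}\le y_{i,j+1}$ in the same way. Hence $MmL^+_k(A)\le1$ if and only if the tiling exists.
\end{proof}

\subsection{Four states}

One more state is enough to express every set cover problem, with no change in the budget. The construction is related to the observation of Nasz\'odi and Taschuk \cite{NT} that translates of a convex body in $\R^3$ can shatter arbitrarily large sets.

\begin{lemma}\label{lem:universal}
Let $B_1,\dots,B_r$ be sets with union $[s]$, and put $M=\max\{r,s\}$. There are a polytope in $\R^3$ with at most $rs+2$ vertices, and a set $A$ of $r+s$ affine functions, such that $MmL^+_k(A)\le M^2$ if and only if at most $k$ of the sets cover $[s]$. All coordinates and coefficients are explicit integers of size $O(M^4)$.
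\end{lemma}
\begin{proof}
Write $p_{xy}=(x,y,x^2+y^2)$. Let $P$ be the convex hull of the points $p_{ij}$ with $i\in[r]$ and $j\in[s]\setminus B_i$, together with the two points $p_{0,\pm2M^2}$. For $i\in[r]$ and $j\in[s]$, define
\[
a_i(x,y,z)=i^2-2ix,\qquad b_j(x,y,z)=M^2+1-j^2+2jy-z.
\]
Then
\begin{align*}
(b_j-a_i)(p_{xy})&=M^2+1-(x-i)^2-(y-j)^2,\\
(a_{i'}-a_i)(p_{xy})&=(x-i')^2-(x-i)^2,\\
(b_{j'}-b_j)(p_{xy})&=(j'-j)(2y-j-j').
\end{align*}
By the first identity, $\rho(a_i,b_j)\le M^2$ exactly when $j\in B_i$. By the second, $\rho(a_i,a_{i'})\le M^2$ always. By the third, with $y=\pm2M^2$, we have $\rho(b_j,b_{j'})\ge4M^2-2M>M^2$ for $j\ne j'$.

So the acts $a_i$ of a set cover form an $M^2$-cover of $A$. Conversely, an $M^2$-cover yields a set cover when each $a_i$ in it is replaced by $B_i$, and each $b_j$ by a set containing $j$.
\end{proof}

The next theorem shows that the search through all subsets in \cite[Algorithms~2 and~3]{NDT} is essentially optimal. Its second part shows that a linear exponent remains necessary for the simplest credal set.

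\begin{theorem}\label{thm:four}
Let $|\Omega|=4$.
\begin{enumerate}
\item Under SETH, for every fixed $k\ge2$ and $\varepsilon>0$, the value $MmL^+_k(A)$ cannot be computed in time $O(N^{k-\varepsilon})$.
\item Under ETH, it cannot be computed in time $f(k)N^{o(k)}$, even for the vacuous credal set.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1), we use the set system of P\u{a}tra\c{s}cu and Williams \cite{PW}. Split the $m$ variables of a CNF formula into $k$ blocks of size at most $\lceil m/k\rceil$. The elements are the clauses and the blocks. For each assignment to a block, there is a set containing that block and the clauses that the assignment satisfies. Then $k$ sets cover all elements exactly when the formula is satisfiable. \Cref{lem:universal} turns this into an instance whose length and construction time are $2^{m/k}$ times a polynomial in the length of the formula. A running time $O(N^{k-\varepsilon})$ would contradict SETH.

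For (2), we use the following result \cite{MP}. Under ETH, one cannot decide in time $f(k)N^{o(k)}$ whether $k$ members of a given family of axis-parallel rectangles cover a given set of points. We may assume that each point lies in some rectangle. After slightly enlarging the rectangles, perturbing the points and passing to ranks, all coordinates lie in some $[M]$ and the points have distinct first coordinates. Represent a rectangle $[x_1,x_2]\times[y_1,y_2]$ and a point $(x,y)$ by the acts
\[
\Bigl(-2x_1,\,2x_2,\,-2y_1,\,1+\frac{y_2}{2M}\Bigr)\quad\text{and}\quad\Bigl(-2x,\,2x,\,-2y,\,2+\frac y{2M}\Bigr),
\]
and add the act $o=(0,2M,0,\frac12)$. Here $\rho(a,b)$ is the largest coordinate of $b-a$. The act $o$ is $1$-covered only by itself, and it covers all rectangles and no points. A rectangle covers exactly the points it contains, and no point covers another. So $MmL^+_{k+1}(A)\le1$ if and only if $k$ rectangles suffice.
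\end{proof}

\subsection{Optimality of the ratio two}

A further state turns a lower bound for exact computation into one for all ratios below two.

\begin{lemma}\label{lem:gap}
Let $\alpha,\eta>0$, and suppose that $\rho$ takes no value in the open interval $(\alpha,\alpha+\eta)$. There is an explicit instance with one more state and a set $A'$ of $2n+1$ acts, such that $MmL^+_{k+1}(A')\le1$ if $MmL^+_k(A)\le\alpha$, and $MmL^+_{k+1}(A')\ge2$ otherwise.
\end{lemma}
\begin{proof}
Take the convex hull of $\credal$ and the point mass at a new state. Write $(a,t)$ for the act equal to $a$ on $\Omega$ and to $t$ at the new state. The new regret is
\[
\rho'((a,t),(b,t'))=\max\{\uexpe(b-a),\,t'-t\}.
\]
Put $\Lambda=2/\eta$. For $a\in A$, let $A'$ contain $a^1=(\Lambda(a+\alpha),1)$ and $a^2=(\Lambda a,2)$. Add $o=(C,0)$, where the constant $C$ exceeds all values of all $\Lambda(a+\alpha)$ by at least $2$. Then
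\[
\rho'(o,b^1)=1,\qquad\rho'(o,b^2)=2,\qquad\rho'(a^1,b^2)=\max\{\Lambda(\rho(a,b)-\alpha),1\}.
\]
So if $S$ $\alpha$-covers $A$, then $\{o\}\cup\{a^1:a\in S\}$ $1$-covers $A'$.

Conversely, let $S'\subseteq A'$ have at most $k+1$ members and regret below $2$. It contains $o$, because $\rho'(a',o)\ge2$ for every $a'\ne o$. For each $b\in A$, it then contains some $a^1$ or $a^2$ whose regret against $b^2$ is below $2$. In either case $\rho(a,b)<\alpha+\eta$, and hence $\rho(a,b)\le\alpha$. These acts $a$ form an $\alpha$-cover of $A$ of size at most $k$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $1\le c<2$.
\begin{enumerate}
\item Under ETH, no algorithm with ratio $c$ runs in time $f(k)N^{o(\sqrt k)}$, even for a fixed credal set on four states.
\item Under SETH, for every fixed $k\ge3$ and $\varepsilon>0$, no algorithm with ratio $c$ runs in time $O(N^{k-1-\varepsilon})$, even on five states.
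\end{enumerate}
\end{theorem}
\begin{proof}
An algorithm with ratio $c$ distinguishes the two cases of \cref{lem:gap}. For (1), apply the lemma with $\alpha=1$ to the instances of \cref{thm:threelower}, whose regrets are multiples of $1/(4M)$. For (2), apply it with $\alpha=M^2$ to the instances of \cref{thm:four}(1) for budget $k-1$, whose regrets are integers. Their length remains $2^{m/(k-1)}$ times a polynomial in the length of the formula.
\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}

We have located the difficulty of the maximin rule in terms of the budget, the accuracy and the number of states. From four states onwards, an exact answer essentially requires looking at all shortlists. A decision maker who accepts twice the optimal regret needs only time $2^{O(k)}N^{O(1)}$, which is polynomial as long as $k=O(\log n)$. That decision maker also keeps to the budget and can be given maximal acts only.

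\Cref{thm:two,thm:tradeoff} use nothing about regret beyond $\rho(a,a)=0$ and \cref{eq:triangle}, so they hold for the asymmetric $k$-center problem in general. We are not aware of an earlier constant ratio for that problem in time $f(k)N^{O(1)}$. For symmetric distances, ratio two is achievable in polynomial time \cite{HS}, and searching among the subsets of an oversized solution is an established technique for constrained variants \cite{GJ}. That ratios below two are as hard as the dominating set problem is classical for arbitrary metrics \cite{HN}; \cref{thm:gap} adds that four or five states suffice for such a barrier. The link between asymmetric $k$-center and Pareto sets, which corresponds to vacuous credal sets, is due to Vassilvitskii and Yannakakis \cite{VY}. The contrast between the exponents $\sqrt k$ and $k$ has a counterpart for geometric covering problems in \cite{MP}.

Some questions remain. With three states, we do not know whether a ratio below two can be achieved in time $f(k)N^{O(1)}$. With four states, the optimal exponent for such ratios is only known to lie between the orders $\sqrt k$ and $k$. Finally, \cref{thm:time} uses an unbounded number of states, and stops short of excluding time $2^{o(k)}N^{O(1)}$.

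\end{document}
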